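# The Cubic Price of Choosing Examples: When Contexts Sampled from a Selected Pool Look I.I.D.

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline reads $n$ i.i.d. examples, keeps a pool of $m$ by an arbitrary procedure, and shows a frozen learner $k$ random members of the pool. We ask when this context is close in total variation to a mixture of i.i.d. contexts produced by *filters*, which accept or reject each example on its own. The example space is finite, and no bound depends on its size.

For a fixed retention rate $m/n\le 1/2$, matched exactly by the filters, and for $k,m$ above absolute constants, the worst-case distance has order $\min\{1,k^{3/2}/\sqrt m\}$. The required pool size is therefore cubic in $k$, and one testing problem needs a cubic pool even if the tester sees all of it. If the filters may accept less often by a small factor $1+\eta$, the threshold is $k^2\min\{k,1/\eta\}\log^2(n/m)$ for all $n\ge2m$, up to powers of $\log m$.

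For budgeted edits with $d$ versions per example, we lower the Blanc–Valiant bound for simulating adaptive adversaries by oblivious ones from $O(k^4\log^2d/\varepsilon^4)$ to $\tilde O(k^3\log^2d/\varepsilon^2)$. Our bounds also show that $O(1/\varepsilon^2)$ sampled variables estimate a dense constraint satisfaction problem of fixed arity and alphabet to additive error $\varepsilon$.

## 1 Introduction

Most guarantees for in-context learning assume independent demonstrations [8]. Real demonstrations come from collections that have been deduplicated, clustered and optimized against the model. Li and Long [12] charge such procedures for the information they extract from the data store. Their certificates need this information to be small. An unrestricted choice of $m$ examples can spend $\log\binom nm$ nats, and their cherry-picking example shows that the selected score can then be wrong by almost its whole range.

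That example keeps the items on which a fixed prompt succeeds. It never compares two items, so it only changes the distribution from which demonstrations are drawn. The i.i.d. theory still applies, at the new distribution. Deduplication and subset search do compare items.

*What can a pipeline gain from seeing the whole store that it could not gain from judging examples one at a time?*

For contexts sampled from the selected pool, we show that the gain vanishes once the pool passes a threshold, and we locate the threshold. No assumption is made on the selector or the learner, and the store size enters only logarithmically.

| Problem | Best earlier bound known to us | This paper |
|---|---|---|
| Selection at a fixed rate $\le 1/2$ | $O(k^4/\varepsilon^4)$ [3] | $\Theta(k^3/\varepsilon^2)$ |
| Selection from any store, slack $\eta$ | none known | $\tilde O(k^2\min\{k,1/\eta\}\log^2n/\varepsilon^2)$ |
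| Budgeted edits, $d$ versions | $O(k^4\log^2d/\varepsilon^4)$ [3] | $\tilde O(k^3\log^2d/\varepsilon^2)$ |
| Dense CSPs, fixed arity and alphabet | $O(1/\varepsilon^4)$ [13, 16] | $O(1/\varepsilon^2)$ |

Table 1: Pool or sample size for error $\varepsilon$. The notation $\tilde O$ hides powers of the logarithm of that size. The lower bound in the first row is for large $k$ and small $\varepsilon$.

**Contributions.** First, we reduce arbitrary selection to filtering (Theorems 4.1 and 4.2). Second, we prove matching lower bounds, including one that applies to every algorithm that reads the pool (Theorems 4.4 and 4.5). Third, we extend the reduction to edited examples (Theorem 5.1). Fourth, we obtain the optimal exponent of $1/\varepsilon$ for sampling dense CSPs (Corollary 6.1).

Section 3 gives the model, Sections 4 to 6 state the results, Appendix A lists limitations, and Appendix B contains the proofs.

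## 2 Related work

**Selected contexts.** Li and Long [12] bound the bias of a selected score through mutual information. Zhu et al. [18] treat retrieval as domain adaptation for a nearest-neighbor learner. We describe the whole law of the context, for every selector.

**Adaptive and oblivious adversaries.** Blanc, Lange, Malik and Tan [2] asked whether corrupting a sample is stronger than corrupting its distribution. Canonne et al. [5] found a polynomial separation for mean testing. Blanc and Valiant [3] proved that subsampling makes the two equivalent up to a polynomial factor. Theirs is the closest earlier result, and the qualitative equivalence is due to them. We determine the polynomial, by a different argument. The finite de Finetti theorem [7] also yields a mixture of i.i.d. laws, but its components are empirical measures and need not be filtered populations.

**Sampling dense CSPs.** Goldreich, Goldwasser and Ron [9] estimated the maximum cut from $\mathrm{poly}(1/\varepsilon)$ vertices. Alon et al. [1] obtained $O(\varepsilon^{-4}\log(1/\varepsilon))$, and the logarithm was removed in [13, 16]. Rudelson and Vershynin [16] already applied symmetrization and contraction to random submatrices.

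**Proof tools.** Replacing a dense subset of a random set by a bounded density through convex duality is the idea of dense model theorems [6, 15]. We also use Maurey's sampling argument [14], Hoeffding's decomposition [10], Dudley's chaining method, and the orthogonal set systems familiar from Berlekamp's Eventown problem.

## 3 Setup

Let $P$ be a law on a finite set $\mathcal Z$, and let the store be $S=(Z_1,\dots,Z_n)\sim P^n$. As in [12], we condition on the query throughout. Fix $1\le k\le m\le n$ and put $p=m/n$.

Write $\langle\nu,h\rangle=\sum_z\nu(z)h(z)$, and write $F(\nu^k)$ for the mean of $F$ on $k$ independent draws from $\nu$. The letters $c,C$ denote positive absolute constants.

**Definition 3.1 (Selector and context).** A selector is any randomized map from $S$ to a pool $I\subseteq[n]$ of size $m$. The context is $Y=(Z_{i_1},\dots,Z_{i_k})$, with the indices drawn uniformly from $I$ without replacement.

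**Definition 3.2 (Filter).** A filter accepts an example $z$ with a probability $f(z)$ that does not depend on the store. Its rate is $q=\langle P,f\rangle$. At rate $q$, the possible laws of an accepted example form the set
$$\mathcal F_q(P)=\{\text{laws }\nu:\ \nu\le P/q\}.$$

**Definition 3.3 (Selection distance).** For $\eta\in[0,1]$, let
$$D_\eta(k,m,n)=\sup_{\mathcal Z,\,P,\,\text{selector}}\ \min_\Pi\ \mathrm{TV}\Big(\mathrm{law}(Y),\int\nu^k\,\Pi(d\nu)\Big),$$
where $\Pi$ ranges over laws on $\mathcal F_{p/(1+\eta)}(P)$.

**Running example.** Take $k$ equally likely questions whose labels are fair coins. For each question, keep the examples carrying its more frequent label. This pool has no contradictions and retains a fraction of about $\frac12+c\sqrt{k/n}$. A filter with the same rate must admit contradictions on a fraction of order $\sqrt{k/n}$ of its output. A context of length $k$ exposes one with probability of order $k\sqrt{k/n}$, which suggests the exponent $3$.

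## 4 Main bounds

### 4.1 A fixed retention rate

**Theorem 4.1 (Selection reduces to filtering).** For all $1\le k\le m\le n$,
$$D_0(k,m,n)\le4k^{3/2}\sqrt{\frac{\log(2/p)}{pm}}.$$

*Proof idea.* Compare the store with one twice as large. A fixed-point argument chooses a filter on the larger store, and the loss in any given score is bounded by a Rademacher average. These losses decrease geometrically as the store keeps doubling.

### 4.2 Large stores and slack

When a small pool is retrieved from a large store, the factor $p^{-1/2}$ is too costly. It can be replaced by logarithms.

**Theorem 4.2 (Any store size).** For all $1\le k\le m\le n$ and $\eta\in[0,1]$, with $1/0=\infty$,
$$D_\eta(k,m,n)\le C\,k\sqrt{\frac{\min\{k,1/\eta\}}{m}}\ \log(2n)\log(2m).$$

*Proof idea.* The gradient of a score has range $k$, but it has an estimator with average variance $O(k)$ on the examples in use. We let the filter maximize the gradient plus a variance bonus. The bonus pays for the estimation error on all other examples.

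**Corollary 4.3 (Transfer of i.i.d. guarantees).** Let $F:\mathcal Z^k\to[0,1]$ be fixed independently of the store. With probability at least $1-\delta$ over $S$, every pool $I$ of size $m$ satisfies
$$\mathbb E[F(Y)\mid S,I]\le\max_{\nu\in\mathcal F_{p/(1+\eta)}(P)}F(\nu^k)+D_\eta(k,m,n)+k\sqrt{\frac{2\log(1/\delta)}m}.$$

If $F$ is the loss of a frozen learner, a risk bound for all filtered i.i.d. contexts extends to every pool. If $F$ is accuracy, the corollary limits how far any search over pools can improve on the best filter.

### 4.3 Sharpness

**Theorem 4.4 (Lower bound).** There are absolute constants $k_0,\eta_0>0$ such that the following holds. If $k_0\le k\le m$, $m\ge k_0^3$, $n\ge2m$ and $0\le\eta\le\eta_0$, then with $L=\log(n/m)$,
$$D_\eta(k,m,n)\ge c\min\Big\{1,\ \frac{k^{3/2}L}{\sqrt m},\ \frac{k^2L^2}{\eta m}\Big\}.$$

In this range, Theorem 4.1 is sharp for each fixed $p$, up to a factor depending on $p$. Since $\log(2n)\le CL\log(2m)$, the pool size at which $D_\eta$ falls below a small constant is
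$$k^2\min\{k,1/\eta\}\,L^2,$$
up to a factor $O(\log^4m)$.

At $\eta=0$, no other use of the pool avoids the cubic cost.

**Theorem 4.5 (A cubic separation for all algorithms).** Let $p\le1/2$, $b=\lfloor\log_2(1/p)\rfloor$ and $k\ge k_0$. There are a family of laws $\mathcal P_0$ and a law $P_1$ with these properties.

1. One test distinguishes $\mathcal P_0$ from $P_1$ with error at most $0.1$, using $Ck$ examples accepted by any unknown filter of rate $p$.
2. Let $k^2b^2\le m\le ck^3b^2$ with $n=m/p$ an integer. Every test that sees the whole pool as a multiset has error at least $0.45$ for some law in $\mathcal P_0\cup\{P_1\}$ and some selector.

## 5 Edited examples

A pipeline may also relabel or rewrite examples. Give each $z$ the versions $(z,a)$ for $a\in[d]$, with finite nonnegative costs and $\mathrm{cost}(z,1)=0$. An *editor* sees the store and picks one version of each example, at average cost at most $1$. The context consists of $k$ of the $n$ edited examples, drawn without replacement.

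Editing one example at a time produces the set $\mathcal E(P)$ of laws on $\mathcal Z\times[d]$ that have first marginal $P$ and mean cost at most $1$. This is the budget model of [3].

**Theorem 5.1 (Budgeted edits).** For every editor, the law of the context is within total variation distance
$$E(k,n,d)=\frac{Ck^{3/2}}{\sqrt n}\min\Big\{d\sqrt{\log(2d)},\ \log(2nd)\log(2n)\Big\}$$
of a mixture of the laws $\nu^k$ with $\nu\in\mathcal E(P)$.

The exponent of $k$ is optimal already for $d=2$. Let the second version be displayed as a blank and cost $2$, and apply Theorem 4.5 with $p=1/2$ to the examples that are not blank.

## 6 Application: dense constraint satisfaction

A CSP with $N$ variables, alphabet $[d]$ and arity $k$ is a function $F:([N]\times[d])^k\to[0,1]$ that vanishes when a variable repeats. Let $\mathrm{OPT}$ be the maximum, over assignments, of its mean over all $N^k$ tuples.

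Sample $n\ge k$ variables uniformly with replacement, and treat them as distinct. Let $\mathrm{OPT}_n$ be the maximum, over assignments to the sample, of the mean over tuples of distinct sample positions.

**Corollary 6.1 (Sampling CSPs).** With probability at least $1-\delta$,
$$|\mathrm{OPT}_n-\mathrm{OPT}|\le E(k,n,d)+k\sqrt{\frac{\log(2/\delta)}{2n}}.$$

For fixed $k$, $d$ and $\delta$, a sample of size $O(1/\varepsilon^2)$ therefore suffices. This order is necessary for maximum cut. Distinguishing complete bipartite graphs whose smaller sides have relative sizes $1/4$ and $1/4+\varepsilon$ requires estimating the bias of a coin.

## 7 Conclusion

A context sampled from a large selected pool behaves like an i.i.d. context from a filtered population, however the pool was built. At a fixed retention rate, the pool must be cubic in the context length when the rates match exactly. With constant slack, a quadratic pool suffices up to logarithms. Beyond these sizes, the effect of selection on the context is a distribution shift with bounded density.

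## A Limitations

The learner must reach the store only through the sampled context. Store-dependent instructions are not covered, and Theorem 4.4 rules out a general reduction when the whole pool is shown. The mixture of filters is proved to exist and is not computed.

We do not know whether the powers of $\log m$ in Theorem 4.2 are needed. For $\eta>0$, the bounds agree on the threshold but not on the decay beyond it. We prove no lower bound in $d$ for Theorem 5.1.

## B Proofs

### B.1 Auxiliary inequalities

We use the inequalities of Hoeffding, Bernstein, Chernoff, McDiarmid and Efron–Stein in their standard forms [4]. For bounded $\mathcal T\subset\mathbb R^n$, let $\mathcal R(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\sum_i\sigma_it_i$, where the $\sigma_i$ are independent fair signs.

**Lemma B.1 (Rademacher averages).**

(a) Applying a 1-Lipschitz function to each coordinate does not increase $\mathcal R$. The coordinatewise maxima of $d$ classes have average at most the sum of the $d$ averages.

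(b) For finite $\mathcal T$, $\mathcal R(\mathcal T)\le\max_t\|t\|_2\sqrt{2\log|\mathcal T|}$.

(c) If the points of $\mathcal T\subset[-1,1]^n$ have pairwise Euclidean distances at least $a$, then $\mathcal R(\mathcal T)\ge c\min\{a\sqrt{\log|\mathcal T|},a^2\}$.

(d) Let $t(x)\in[0,1]^n$, and let $\pi_0$ be a law for $x$. The class $\{\mathbb E_\pi t(x):\pi\le e^\kappa\pi_0\}$ has average at most $\sqrt{n\kappa/2}$.

*Proof.* Part (a) is the contraction principle [11], combined with $2\max(x,y)=x+y+|x-y|$. Part (b) is the sub-Gaussian maximal inequality [4]. Part (c) is Sudakov minoration for Bernoulli processes [17].

For (d), put $X=\sum_i\sigma_i(t_i(x)-\frac12)$. For $\lambda>0$, Jensen's inequality gives $\lambda\mathbb E_\pi X\le\kappa+\log\mathbb E_{\pi_0}e^{\lambda X}$. The right side has mean at most $\kappa+\lambda^2n/8$. Optimize over $\lambda$. ∎

**Lemma B.2 (Fixed point).** Let $\mathcal N$ be a nonempty compact convex subset of a Euclidean space, and let $\nu\mapsto g_\nu$ be continuous. Then some $\nu\in\mathcal N$ maximizes $\langle\,\cdot\,,g_\nu\rangle$ over $\mathcal N$.

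*Proof.* Apply Brouwer's theorem to $\nu\mapsto\mathrm{Proj}_{\mathcal N}(\nu+g_\nu)$. ∎

Suppose $\nu$ maximizes $\langle\,\cdot\,,g\rangle$ over $\mathcal F_q(Q)$, and let $\theta$ be the minimum of $g$ on the support of $\nu$. Then $\nu=Q/q$ on $\{g>\theta\}$, so
$$Q(g>\theta)\le q,\qquad\langle\nu,g-\theta\rangle=q^{-1}\langle Q,(g-\theta)_+\rangle.\tag{1}$$

### B.2 Reduction to one doubling

For symmetric $F:\mathcal Z^k\to[0,1]$, put $V_q(Q)=\max\{F(\nu^k):\nu\in\mathcal F_q(Q)\}$. Let $P_n$ be the empirical law of the store.

The empirical law of a pool lies in $\mathcal F_p(P_n)$. Sampling from it with and without replacement differ by at most $k^2/(2m)$ in total variation. By the minimax theorem, the distance to a compact convex set of laws is witnessed by a single test. The test may be symmetrized, since all laws involved are exchangeable. Hence
$$D_\eta\le\sup_{\mathcal Z,P,F}\big[\mathbb EV_p(P_n)-V_{p/(1+\eta)}(P)\big]+\frac{k^2}{2m}.\tag{2}$$
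Compactness makes $V_q$ upper semicontinuous, so the law of large numbers gives
$$\limsup_{N\to\infty}\mathbb EV_q(P_N)\le V_q(P).\tag{3}$$

To compare sizes $n$ and $2n$, condition on $2n$ i.i.d. examples indexed by $\Omega=[n]\times\{\pm\}$, and regard $F$ as a function on $\Omega^k$. Let $Q$ be uniform on $\Omega$, and let $Q'$ be uniform on $\{(i,\sigma_i)\}_{i\le n}$. Then $V_q(Q)$ and $V_q(Q')$ have the laws of $V_q(P_{2n})$ and $V_q(P_n)$. Moreover $Q'\le2Q$ and
$$\langle Q'-Q,\phi\rangle=\frac1{2n}\sum_i\sigma_i\big(\phi(i,+)-\phi(i,-)\big).\tag{4}$$

For each $\sigma$, let $\mu$ attain $V_p(Q')$. For another law $\nu$ on $\Omega$, define
$$\rho_t=t\mu+(1-t)\nu,\qquad h(z)=k\int_0^1F(z,\rho_t^{k-1})\,dt\in[0,k].$$
Differentiating $F(\rho_t^k)$ gives
$$F(\mu^k)-F(\nu^k)=\langle\mu-\nu,h\rangle.\tag{5}$$

### B.3 Proof of Theorem 4.1

By Lemma B.2, choose $\nu\in\mathcal F_p(Q)$ that maximizes $\langle\,\cdot\,,h\rangle$ for its own $h$. Take $\theta\in[0,k]$ from (1). Since $\mu\le Q'/p$, identity (5) gives
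$$V_p(Q')-V_p(Q)\le p^{-1}\langle Q'-Q,(h-\theta)_+\rangle.$$

We have $h(z)=k\,\mathbb E_{x\sim\pi}F(z,x)$, where $\pi=\int\rho_t^{k-1}dt\le(2/p)^{k-1}Q^{k-1}$. The class of all $(h-\theta)_+$ with such a $\pi$ and with $\theta\in[0,k]$ does not depend on $\sigma$. By Lemma B.1(a) and (d), its Rademacher average on either column of $\Omega$ is at most
$$k\sqrt{\frac{n(k-1)\log(2/p)}2}+\frac{k\sqrt n}2\le k\sqrt{nk\log(2/p)}.$$
By (4),
$$\mathbb EV_p(P_n)-\mathbb EV_p(P_{2n})\le X:=k^{3/2}\sqrt{\frac{\log(2/p)}{pm}}.$$

Sum this over $n,2n,4n,\dots$ and use (2) and (3). The result is $D_0\le3.42X+k^2/(2m)$. If $4X<1$, the last term is at most $X/2$. Otherwise the claim is trivial. ∎

### B.4 Gradient estimation and one-sided chaining

**Lemma B.3 (Low-variance gradient).** There is a function $A:\Omega\times\Omega^{4k}\to[0,k]$, depending only on $F$, with the following property. For any $\mu,\nu$ and $w\sim\mu^{2k}\otimes\nu^{2k}$, there is a scalar $\xi(w)\in[-k,k]$ such that $A(z;w)-\xi(w)$ has mean $h(z)$ and lies in an interval of length $2k$. Its variance $v(z)$ is continuous in $\nu$ and satisfies
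$$\langle\mu+\nu,v\rangle\le2k.$$

*Proof.* For $x\in\Omega^{2k}$, let $U(z;x)$ be the average of $F(z,x_K)$ over all sets $K\subset[2k]$ of size $k-1$.

Fix a law $\rho$. Let $F_j$ be the Hoeffding component of $F$ of order $j$ under $\rho$, and put $e_j=\mathbb EF_j^2$. Then $\sum_{j\ge1}\binom kje_j=\operatorname{Var}F\le1/4$, and
$$U(z;x)-\langle\rho,U(\cdot\,;x)\rangle=\sum_{j=0}^{k-1}\frac{\binom{k-1}j}{\binom{2k}j}\sum_{|K|=j}F_{j+1}(z,x_K).$$
The terms are orthogonal when $z\sim\rho$ and $x\sim\rho^{2k}$. The variance in $x$, averaged over $z\sim\rho$, is therefore
$$\sum_{j\ge1}\frac{\binom{k-1}j^2}{\binom{2k}j}e_{j+1}\le\sum_{j\ge1}2^{-j}\,\frac{j+1}k\binom k{j+1}e_{j+1}\le\frac1{4k}.\tag{6}$$

Given $w$ and $t$, use independent coins to set $x_i=w_i$ with probability $t$ and $x_i=w_{2k+i}$ otherwise. Then $x\sim\rho_t^{2k}$. Define
$$A(z;w)=k\int_0^1\mathbb E_{\rm coins}U(z;x)\,dt,\qquad\xi_0(w)=k\int_0^1\mathbb E_{\rm coins}\langle\rho_t,U(\cdot\,;x)\rangle\,dt,$$
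and set $\xi=\xi_0-\mathbb E\xi_0$. The claims about mean, range and continuity follow directly.

Finally, $\mu+\nu\le\rho_t/\min(t,1-t)$. The inequalities of Minkowski and Jensen, together with (6), give
$$\langle\mu+\nu,v\rangle^{1/2}\le k\int_0^1\frac{dt}{\sqrt{4k\min(t,1-t)}}=\sqrt{2k}.\qquad∎$$

**Lemma B.4 (One-sided chaining).** Let $m=pn\ge1$. Suppose that each $\sigma$ determines functions $G\le k$ and $B\ge0$ on $\Omega$ with $Q(G+B>0)\le p$. For each $r\in(0,k]$, suppose that a set $\mathcal N(r)$, independent of $\sigma$, always contains an $f$ with $|f-G|\le B+r$ pointwise.

Then each $\sigma$ determines a function $T$ with
$$\max\{0,\ G-B-k/m\}\le T\le(G+B)_+$$
such that the following hold.

(i) If $\log|\mathcal N(r)|\le K/r^2$ for all $r$, then $p^{-1}\mathbb E\langle Q'-Q,T\rangle\le C\log(2m)\sqrt{K/m}$.

(ii) If $\log|\mathcal N(r)|\le K/r$ for all $r$, and $0<\eta\le1$, then $p^{-1}\mathbb E\langle Q'-(1+\eta)Q,T\rangle\le CK\log(2m)/(\eta m)$.

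*Proof.* Let $r_j=2^{-j}k$ and $\ell=\lceil\log_2(2m)\rceil$. Choose approximants $f_j\in\mathcal N(r_j)$. Set $T_0=0$ and
$$T_j=\min\big\{\max\{T_{j-1},\,f_j-r_j\},\ T_{j-1}+2r_j\big\}.$$
We have $G-B-2r_j\le f_j-r_j\le G+B$. Induction then gives $G-B-2r_j\le T_j\le(G+B)_+$. Take $T=T_\ell$.

The increment $\Delta_j=T_j-T_{j-1}$ takes values in $[0,2r_j]$ and is supported on at most $2m$ points. It is determined by $f_1,\dots,f_j$. As $\sigma$ varies, it therefore ranges over at most $e^{H_j}$ functions, where $H_j=\sum_{i\le j}\log|\mathcal N(r_i)|$.

In case (i), $H_j\le2K/r_j^2$. By (4) and Lemma B.1(b),
$$p^{-1}\mathbb E\langle Q'-Q,\Delta_j\rangle\le2r_j\sqrt{H_j/m}\le C\sqrt{K/m}.$$

In case (ii), $H_j\le2K/r_j$. For fixed $\Delta:\Omega\to[0,R]$, the variable $n\langle Q',\Delta\rangle/R$ is a sum of independent terms in $[0,1]$, with mean $n\langle Q,\Delta\rangle/R$. Since $e^\eta-1\le\eta(1+\eta)$,
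$$\mathbb E\exp\Big(\frac{\eta n}R\langle Q'-(1+\eta)Q,\Delta\rangle\Big)\le1.$$
Bounding a maximum by a sum and applying Jensen's inequality gives
$$p^{-1}\mathbb E\langle Q'-(1+\eta)Q,\Delta_j\rangle\le\frac{2r_jH_j}{\eta m}\le\frac{4K}{\eta m}.$$
In both cases, sum over $j\le\ell$. ∎

### B.5 Proof of Theorem 4.2

We first bound one doubling, allowing $m=pn\ge1$ to be real. Put $u=\log(8n)$. If $\eta=0$, set $\beta=0$. If $\eta>0$, set $\beta=u\sqrt{\log(2m)/(\eta m)}$. We claim that
$$\mathbb EV_p(P_n)-\mathbb EV_{p/(1+\eta)}(P_{2n})\le\begin{cases}Ck^{3/2}u\log(2m)/\sqrt m,&\eta=0,\\ Ck\beta,&\eta>0.\end{cases}\tag{7}$$
We may assume $\beta\le1/k$, since otherwise (7) is trivial.

**The filter.** By Lemma B.2, choose $\nu\in\mathcal F_{p/(1+\eta)}(Q)$ that maximizes $\langle\,\cdot\,,h+\beta v\rangle$ for its own $h$ and $v$. Since $v\le k^2$, the threshold $\theta$ in (1) lies in $[0,2k]$. Put $G=h-\theta$ and $B=\beta v$. Then $Q(G+B>0)\le p$.

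For any $T$ as in Lemma B.4, equations (1) and (5) and Lemma B.3 give
$$\begin{aligned}F(\mu^k)-F(\nu^k)&=\langle\mu,G-B\rangle-\langle\nu,G+B\rangle+\langle\mu+\nu,B\rangle\\&\le\frac km+\frac1p\langle Q'-(1+\eta)Q,T\rangle+2\beta k.\end{aligned}\tag{8}$$

**The nets.** Average $s$ independent copies of $A(z;w)-\xi(w)$.

- If $\eta=0$, take $s=\lceil8k^2u/r^2\rceil$. By Hoeffding's inequality, the error at a given $z$ is at most $r/2$, except with probability $2e^{-u}$.
- If $\eta>0$, take $s=\lceil3u/(\beta r)\rceil$. By Bernstein's inequality, except with the same probability, the error is at most
$$\sqrt{\frac{2v(z)u}s}+\frac{2ku}{3s}\le\beta v(z)+\frac u{2\beta s}+\frac{2u}{3\beta s}\le B(z)+\frac r2.$$

Since $2n\cdot2e^{-u}<1$, some outcome $w_1,\dots,w_s$ works for all $z$ at once. Round the scalar $\theta+s^{-1}\sum_l\xi(w_l)$ to the nearest multiple of $r$. This shows that we may take
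$$\mathcal N(r)=\Big\{\frac1s\sum_{l\le s}A(\cdot\,;w_l)-\tau:\ w_l\in\Omega^{4k},\ \tau\in r\mathbb Z\cap[-2k,4k]\Big\}.$$
This set does not depend on $\sigma$, and $\log|\mathcal N(r)|\le Ckus$.

For $\eta=0$, apply Lemma B.4(i) with $K=Ck^3u^2$. For $\eta>0$, apply Lemma B.4(ii) with $K=Cku^2/\beta$. In each case, (8) yields (7).

**Summation.** Summing the first case of (7) over the sizes $2^jn$ and using (2) and (3) gives the bound with $\min\{k,1/\eta\}$ replaced by $k$. It applies to every $\eta$, since $D_\eta\le D_0$.

For the other bound, use slack $\eta_j=2^{-j/2}\eta/5$ at doubling $j\ge0$. Then $\prod_j(1+\eta_j)\le1+\eta$. Every rate used is therefore at least $p/(1+\eta)$, and the pool size at step $j$ lies in $[2^{j-1}m,2^jm]$ and is at least $m$. The loss at that step is at most
$$C(1+j)^{3/2}2^{-j/4}\,k\log(2n)\sqrt{\frac{\log(2m)}{\eta m}},$$
which is summable.

The term $k^2/(2m)$ in (2) is absorbed when $k\le\sqrt m$. Otherwise the theorem is trivial. ∎

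### B.6 Proof of Corollary 4.3

Let $X$ be the largest conditional mean of $F(Y)$ over all pools. Choosing a maximizing pool is a selector, so $\mathbb EX\le\max_\nu F(\nu^k)+D_\eta$.

Changing an example in the maximizing pool lowers $X$ by at most $k/m$. Changing any other example does not lower it. If $X_i$ denotes the infimum of $X$ over the $i$th example, then $\sum_i(X-X_i)^2\le k^2/m$. By [4, Theorem 6.7], an almost sure bound $v$ on this sum implies $\mathbb P(X>\mathbb EX+t)\le e^{-t^2/(2v)}$. ∎

### B.7 The lower-bound construction

Fix integers $J,b\ge1$ with $2^b\le1/p$, and fix $\gamma\in(0,1/2]$. Let
$$\mathcal Z=([J]\times\mathbb F_2^{2b})\cup\{\bot\}.$$
Give each point $(g,x)$ the mass $p(1-\gamma)/(J2^b)$, and give $\bot$ the remaining mass. We call $g$ the group of the example.

Define $\omega((y,a),(y',a'))=y\cdot a'+y'\cdot a$ on $\mathbb F_2^{2b}$. Two examples $(g,x)$ and $(g,x')$ in the same group *clash* if $\omega(x,x')=1$. A tuple is *clean* if it contains no clash and no $\bot$.

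**Lemma B.5 (Filters produce clashes).** If $2\le k\le J$, $\eta\le\gamma/2$ and $\nu\in\mathcal F_{p/(1+\eta)}(P)$, then
$$\nu^k(\text{not clean})\ge c\min\{1,k^2\gamma/J\}.$$

*Proof.* If $\nu(\bot)\ge\gamma/4$, then $\bot$ appears with probability at least $c\min\{1,k\gamma\}$, which suffices. Assume $\nu(\bot)<\gamma/4$.

Put $\tau=1-\gamma/2$, and let $\nu_g$ be the mass of group $g$. Then $\nu(g,x)\le\tau/(J2^b)$ and $\sum_g(\nu_g-\tau/J)_+\ge\gamma/4$. The matrix $(-1)^{\omega(x,x')}$ has orthogonal rows and operator norm $2^b$, so
$$\sum_{x,x'}\nu(g,x)\nu(g,x')(-1)^{\omega(x,x')}\le2^b\sum_x\nu(g,x)^2\le\frac{\tau\nu_g}J.$$
Two independent draws therefore clash in group $g$ with probability at least $\frac12\nu_g(\nu_g-\tau/J)_+$.

Give such a clash the weight $\min\{1,1/(J\nu_g)\}$, and let $X$ be the total weight among $k$ draws. Then
$$\mathbb EX\ge\binom k2\cdot\frac3{4J}\cdot\frac\gamma8.$$
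Given one draw, its expected weight with another is at most $1/J$. Splitting pairs of pairs by their overlap gives
$$\mathbb EX^2\le(\mathbb EX)^2+(1+2k/J)\,\mathbb EX.$$
By Cauchy–Schwarz, $\mathbb P(X>0)\ge\mathbb EX/(\mathbb EX+3)$. ∎

For symmetric matrices $\Gamma_1,\dots,\Gamma_J\in\mathbb F_2^{b\times b}$, the set
$$W=\{(g,(y,\Gamma_gy)):g\in[J],\ y\in\mathbb F_2^b\}$$
contains no clash and has mass $p(1-\gamma)$. Let $N(W)$ count the store examples in $W$, and let $N^*$ be the maximum over all such sets.

**Lemma B.6 (Selectors avoid clashes).** There are absolute constants $c_1\le1$ and $C_1\ge4$ with the following property. Suppose that $J\ge C_1$, $m\ge C_1Jb^2$ and $\gamma\le\gamma_*:=c_1b\sqrt{J/m}$. Then
$$\mathbb E(m-N^*)_+\le\frac1{\gamma_*},\qquad\mathbb P(N^*<m)\le\frac2{\gamma_*^2m}.$$

*Proof.* Put $\Lambda=(1-\gamma)m$. There are $R=2^{b(b+1)/2}$ symmetric matrices. A Hamming ball of radius $J/10$ in $[R]^J$ has at most $2^{0.47J}R^{J/10}\le R^{0.57J}$ points. We can therefore greedily choose $M=\lceil2^{Jb^2/5}\rceil$ sets $W$, any two of which differ in at least $J/10$ groups. Distinct matrices agree on at most half of all $y$, so $P(W\setminus W')\ge\Lambda/(20n)$ for distinct chosen sets.

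Write the store as $(Z_i^{\sigma_i})_i$, with all $Z_i^\pm$ independent. Then
$$N(W)=\bar N(W)+\tfrac12\sum_i\sigma_it_i(W),\qquad t_i(W)=\mathbf 1_W(Z_i^+)-\mathbf 1_W(Z_i^-),$$
where $\bar N(W)$ does not depend on $\sigma$ and has mean $\Lambda$ and variance at most $\Lambda/2$. Each of the following events has probability at least $3/4$.

- All chosen pairs satisfy $\|t(W)-t(W')\|_2^2\ge\Lambda/40$. Indeed, coordinate $i$ differs whenever exactly one of $Z_i^\pm$ lies in $W\setminus W'$, which has probability at least $\Lambda/(20n)$. By Chernoff's bound, the event fails with probability at most $M^2e^{-\Lambda/160}$, which is at most $1/4$ for large $C_1$.
- At least half of the chosen sets satisfy $\bar N(W)\ge\Lambda-2\sqrt\Lambda$. This follows from the inequalities of Chebyshev and Markov.

On the intersection, Lemma B.1(c) gives $\mathbb E_\sigma N^*\ge\Lambda-2\sqrt\Lambda+cb\sqrt{Jm}$. Elsewhere, use $\mathbb E_\sigma N^*\ge\Lambda-|\bar N(W)-\Lambda|$ for one fixed $W$. Thus
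$$\mathbb EN^*\ge\Lambda-3\sqrt m+\tfrac c2\,b\sqrt{Jm}.$$
Choose $c_1$ small and then $C_1$ large. This gives $a:=\mathbb EN^*\ge\Lambda+2\gamma_*m\ge(1+\gamma_*)m$.

Deleting one example lowers $N^*$ by at most $1$, and only if that example lies in the maximizing set. The Efron–Stein inequality therefore gives $\operatorname{Var}N^*\le a$. Using $(y-t)_+\le y^2/(4t)$ and Chebyshev's inequality,
$$\mathbb E(m-N^*)_+\le\frac a{4(a-m)},\qquad\mathbb P(N^*<m)\le\frac a{(a-m)^2}.$$
Both bounds decrease in $a$, and $\gamma_*\le1/2$. ∎

### B.8 Proof of Theorem 4.4

Start with $b=\lfloor\log_2(1/p)\rfloor$, and put
$$\Phi(k,b)=\min\Big\{\frac{k^{3/2}b}{\sqrt m},\ \frac{k^2b^2}{\eta m}\Big\}.$$
If $\Phi>1$, decrease $k$ and $b$ one unit at a time toward $(k_0,1)$. Each step changes $\Phi$ by a factor of at most $4$, and $\Phi(k_0,1)\le1$. We can therefore stop with $\Phi\in[1/4,1]$. Shortening the context does not increase $D_\eta$, so it suffices to prove $D_\eta\ge c\Phi$ when $\Phi\le1$. In that case $m\ge k^2b^2$.

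Take
$$J=\max\Big\{k,\ \Big\lceil\frac{4\eta^2m}{c_1^2b^2}\Big\rceil\Big\},\qquad\gamma=\gamma_*.$$
Then $\gamma\ge2\eta$ and $c\Phi\le k^2\gamma/J\le1$. For large $k_0$ and small $\eta_0$, the hypotheses of Lemma B.6 hold.

By Lemma B.5, every admissible mixture produces a tuple that is not clean with probability at least $ck^2\gamma/J$.

The selector keeps $\min\{m,N^*\}$ examples from a maximizing set $W^*$ and fills the rest of the pool arbitrarily. Its context fails to be clean with probability at most
$$\frac km\,\mathbb E(m-N^*)_+\le\frac k{\gamma m}=\frac{k^2\gamma}J\cdot\frac1{c_1^2kb^2}.$$
For large $k_0$, this is at most half of the preceding lower bound. The difference is at least $c\Phi$. ∎

### B.9 Proof of Theorem 4.5

Let $P_1$ be the law of Appendix B.7 with $J=k$ and $\gamma=1/k$. Let $\mathcal P_0$ consist of the uniform laws $P_W$ on the sets $W$.

Filtered samples from $P_W$ are always clean. Under any filtered version of $P_1$, each block of $k$ examples fails to be clean with probability at least $c$, by Lemma B.5. A constant number of blocks proves part 1.

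For part 2, the range of $m$ ensures that Lemma B.6 applies, provided $c\le c_1^2$. Under $P_1$, use the selector of Appendix B.8. Its pool lies in $W^*$ except with probability $2/(c_1^2kb^2)$.

For the other hypothesis, draw $W$ from the law of $W^*$. The selector for $P_W$ draws a target multiset from the conditional law of the first pool given $W^*=W$. It outputs this multiset if its own store contains it.

Under $P_1$, each point other than $\bot$ has expected multiplicity at most $m/(2k)$. Under $P_W$, each point of $W$ has expected multiplicity $n/(k2^b)\ge m/k$. By Chernoff's bound, all these multiplicities lie on their respective sides of $3m/(4k)$, except with probability
$$2k4^be^{-m/(32k)}\le2k4^be^{-kb^2/32}.$$
For large $k_0$, the two pools can thus be coupled to agree with probability at least $0.9$. The two error probabilities of any test sum to at least $0.9$. Averaging over $W$ proves the claim. ∎

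### B.10 Proof of Theorem 5.1

Use Appendix B.2 with $\mathcal E$ in place of $\mathcal F_p$, with $m=n$, and with laws on $\Omega\times[d]$. Linear programming duality gives
$$\max_{\nu\in\mathcal E(Q)}\langle\nu,h\rangle=\min_{\lambda\ge0}\big[\lambda+\langle Q,\phi_\lambda\rangle\big],\qquad\phi_\lambda(z)=\max_a\big[h(z,a)-\lambda\,\mathrm{cost}(z,a)\big].$$
Let $\mu$ be optimal in $\mathcal E(Q')$. Choose $\nu\in\mathcal E(Q)$ by Lemma B.2, and take $\lambda$ optimal for $Q$. Weak duality for $Q'$ and (5) give
$$F(\mu^k)-F(\nu^k)\le\langle Q'-Q,\phi_\lambda\rangle.\tag{9}$$
Here $h(\cdot)=k\,\mathbb E_{x\sim\pi}F(\cdot,x)$, where $\pi$ is at most $(2d)^{k-1}$ times the uniform law on $(\Omega\times[d])^{k-1}$. Since version 1 is free, $\phi_\lambda\in[0,k]$, and truncating $\lambda\,\mathrm{cost}$ at $k$ does not change $\phi_\lambda$.

**First bound.** Fix $a$ and a column of $\Omega$. By Lemma B.1(d), the functions $h(\cdot,a)$ have Rademacher average at most $k\sqrt{nk\log(2d)/2}$.

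After sorting the column by cost, the functions $\min\{\lambda\,\mathrm{cost}(\cdot,a),k\}$ are monotone. Their average is therefore at most $k$ times the expected maximum of a simple random walk with $n$ steps. By the reflection principle, this is at most $k\sqrt n$.

Lemma B.1(a) and (4) now bound the mean of (9) by $Cdk^{3/2}\sqrt{\log(2d)/n}$.

**Second bound.** Let $0<r\le k$. By Hoeffding's inequality, some average $\hat h$ of $\lceil Ck^2\log(2nd)/r^2\rceil$ functions $kF(\cdot,x)$ is uniformly within $r/2$ of $h$.

For fixed $\hat h$, each of the $2n$ coordinates of the corresponding $\hat\phi_\lambda$ is nonincreasing in $\lambda$ and lies in $[0,k]$. Rounding down to multiples of $r/2$ leaves at most $1+4nk/r$ vectors. The functions $\phi_\lambda$ therefore have a uniform $r$-net of log-size at most $Ck^3\log^2(2nd)/r^2$.

Apply Lemma B.4(i) with $G=\phi_\lambda$, $B=0$ and $p=1$. Since $0\le\phi_\lambda-T\le k/n$, the mean of (9) is at most $Ck^{3/2}\log(2nd)\log(2n)/\sqrt n$.

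Sum either bound over doublings, and absorb $k^2/(2n)$ as before. ∎

### B.11 Proof of Corollary 6.1

Restricting an optimal assignment to the sample shows that $\mathbb E\,\mathrm{OPT}_n\ge\mathrm{OPT}$.

For the reverse direction, take $P$ uniform on $[N]$ and let all costs be zero. An optimal assignment of the sample is an editor. Because $F$ vanishes on repeated variables, $F(\nu^k)$ is multilinear in the label distributions of the variables, so it is at most $\mathrm{OPT}$ for every $\nu\in\mathcal E(P)$. Theorem 5.1 gives $\mathbb E\,\mathrm{OPT}_n\le\mathrm{OPT}+E(k,n,d)$.

Changing one sampled variable changes $\mathrm{OPT}_n$ by at most $k/n$. McDiarmid's inequality completes the proof. ∎
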